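# Three Instrument Values Can Make Monotone Distributional IV Models Well-Posed, and Two Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Holovchak et al. (2025) identify the interventional distribution in a triangular model with $d$ treatments and $p$ outcomes. They use large-support instruments for general outcome functions, and a pre-additive outcome model for discrete instruments. We find the smallest instrument that can handle general outcome functions, assuming that each equation is strictly monotone in a scalar noise and that outcome densities are positive on a fixed interval. It has three values, whatever $d$ and $p$.

Take any smooth binary first stage whose two arms differ and overlap for each treatment. We construct a third arm under which the whole model is identified almost everywhere, provided the noise has a positive joint density. No continuity in the treatment is needed. If the noise copula density is Lipschitz and bounded above and below, the interventional distribution is moreover a Lipschitz function of the observed distribution in Hellinger distance. It can then be estimated at the metric entropy rate of a randomised trial, plus the error of estimating univariate first-stage densities.

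The Lipschitz bound fails for every binary instrument and every finite location–scale first stage. With $K$ instrument values, its squared constant is at least of order $d/\log K$.

## 1 Introduction

A randomised trial reveals the distribution of an outcome at every treatment level in its design. An instrumental variable (IV) with $K$ values offers much less, since each unit can reach only $K$ treatment levels. It is natural to expect a large loss of information, especially when there are several continuous treatments.

The Distributional Instrumental Variable (DIV) theory of Holovchak et al. (2025) reflects this expectation. They study the model $X_j=g_j(Z,\eta_{X_j})$, $Y_k=f_k(X,\eta_{Y_k})$ with $X\in\mathbb R^d$ and $Y\in\mathbb R^p$. Their Table 1 offers a choice. One may keep $f_k$ general and use at least $d$ continuous instruments with large support. Or one may use fewer instruments, possibly discrete, and assume $Y_k=f_k(X^\top\beta_k+\eta_{Y_k})$. They leave convergence rates open.

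We ask how far the instrument can be reduced while $f_k$ keeps an arbitrary measurable dependence on the treatment. As in their Proposition 4, both stages are monotone in the noise. We also assume that outcome densities are positive on a fixed interval. Our findings are as follows.

1. **Three values can suffice.** If two smooth arms differ and overlap for each treatment, a suitable third arm makes the maximal correlation between $X$ and the first-stage noise less than one (Theorem 1). The correlation is computed with independent noise components. If the noise has a positive joint density, this identifies the outcome functions and the confounding almost everywhere (Theorem 2).
2. **Only a constant factor is then lost against randomisation.** Suppose the noise copula density is Lipschitz and bounded above and below. Then any two models are as far apart in the IV study as in a randomised trial, up to a constant (Theorem 3). This gives rates for every class of outcome models that satisfies an entropy bound (Theorem 4).
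3. **The number three is optimal.** The comparison with randomisation fails for every binary instrument (Theorem 5) and every finite location–scale first stage (Proposition 1). Its constant can stay bounded as $d$ grows only if $\log K$ is at least of order $d$ (Proposition 2).

The third arm is specially constructed. The result marks the limit of what a discrete instrument can do, and makes no claim about typical ones.

Section 2 reviews earlier work and the tools we import. Section 3 sets up the model, and Section 4 constructs the third arm. Section 5 treats identifiability and estimation, and Section 6 gives the lower bounds. Proofs are in the appendices.

## 2 Related Work and Preliminaries

### 2.1 Related work

Imbens and Newey (2009) identify nonseparable triangular models through a control variable and a common support condition. Florens et al. (2008) use *measurable separability*: a function of the treatment that almost surely equals a function of the control variable must be constant. Our condition on the first stage is a quantitative version of theirs.

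The closest results for small instruments are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015), whose supplements cover multivariate treatments. They iterate the maps that match quantiles across instrument values, and we borrow this idea. They then pass to limits of orbits, using continuity of the outcome function in the treatment. In this way a binary instrument can give identification. Gunsilius (2023, corrected 2026) studies cyclically monotone first stages, also under a continuity assumption. These results concern uniqueness and give no bound on the loss relative to randomisation.

On estimation, Torgovitsky (2017) treats outcome functions known up to a finite-dimensional parameter. Sunada (2026) attains the exogenous nonparametric rate with an additive outcome, a scalar treatment and a continuous instrument. We know of no earlier Lipschitz stability result for a finite instrument and a nonparametric, nonseparable outcome model.

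Our construction rests on the monotone expanders of Bourgain and Yehudayoff (2013). Its threshold has a graph-theoretic counterpart: Dujmović et al. (2016) show that three monotone matchings can form an expander and two cannot. Like them, we adapt the idea of Kannan (1985) of storing many maps in separate pieces of one map. Here two of the three maps are prescribed, and the third must be smooth and act coordinatewise in $d$ dimensions. Proposition 1 parallels the theorem of Klawe (1984) that boundedly many one-dimensional affine maps do not produce expanders.

### 2.2 Monotone expanders and tests between convex sets

The two main results we import are the following.

**Fact 1** (Bourgain and Yehudayoff, 2013; Theorem 1.2 in arXiv:1108.2555). *There are $c_0>0$ and a finite family $\Psi$ of increasing Möbius maps $\psi:D_\psi\to[0,1]$, defined on compact intervals $D_\psi\subseteq[0,1]$, such that*
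$$\Big|\bigcup_{\psi\in\Psi}\psi(E\cap D_\psi)\Big|\ge(1+c_0)|E|$$
*for every measurable $E\subseteq[0,1]$ with $|E|\le1/2$.*

**Fact 2** (Le Cam, 1986, Chapter 16). *If two convex sets of densities are at Hellinger distance at least $s$, there is a test between them, based on $n$ i.i.d. observations, whose error probabilities are uniformly at most $2e^{-ns^2/2}$.*

### 2.3 Notation

Lebesgue measure is $|\cdot|$, and $H^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. The distance $H$ dominates total variation and does not increase under measurable maps. Its square is jointly convex and subadditive over products. For conditional laws given a statistic $t$, the triangle inequality gives
$$\int H^2(P_{\cdot|t},\tilde P_{\cdot|t})\,dP(t)\le4H^2(P,\tilde P).\tag{1}$$
We write $\lesssim$ for an inequality up to a constant and $\asymp$ for a two-sided one.

## 3 Setting and motivating theory

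### 3.1 SCM and estimand

Let $Z\in\{0,\dots,K-1\}$ have probabilities $\pi_z>0$. We call its values *arms*. With noise variables normalised to be uniform on $(0,1)$, the structural causal model (SCM) is
$$X_j:=g_{jZ}(V_j),\quad j\le d,\qquad Y_k:=f_k(X,U_k),\quad k\le p,$$
where $Z$ is independent of $(V,U)$. The following are assumed throughout.

- Each $g_{jz}$ is the quantile function of a density $a_{jz}$ on $\mathbb R$.
- Each $f_k(x,\cdot)$ is the quantile function of a jointly measurable density $b_k(\cdot|x)$ that is positive on a fixed open interval and zero outside it. After a monotone change of scale, this interval is $(0,1)$.
- The pair $(V,U)$ has a copula density $c$, with marginals $c_V$ and $c_U$.

Write $g_z(v)=(g_{jz}(v_j))_{j\le d}$. The *first stage* is $a(z,x)=\pi_z\prod_ja_{jz}(x_j)$. An arm is *smooth* if its maps $g_{jz}$ are $C^\infty$ on $(0,1)$ with positive derivative.

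Put $b=\prod_kb_k$. Let $A(x|z)$ and $B(y|x)$ be the vectors of distribution functions of the $a_{jz}$ and the $b_k$. A model $(a,b,c)$ has observed density
$$P[a,b,c](z,x,y)=a(z,x)\,b(y|x)\,c\big(A(x|z),B(y|x)\big).\tag{2}$$
The estimand is the family $Q=(Q_x)$ of interventional distributions $Q_x=P_Y^{\mathrm{do}(X:=x)}$, with densities
$$Q[b,c_U]_x(y)=b(y|x)\,c_U(B(y|x)).\tag{3}$$

Let $\mathbb E_a$ denote expectation when $V$ is uniform on the cube, independent of $Z$, and $X=g_Z(V)$. Then $(Z,X)$ has density $a$. Let $\mu$ be the resulting law of $X$. Our loss is
$$\rho^2(Q,\tilde Q)=\int H^2(Q_x,\tilde Q_x)\,\mu(dx).$$
This is the squared Hellinger distance between the laws of $(X,Y)$ under two models in a trial that randomises $X$ according to $\mu$.

### 3.2 The gap of a first stage

For an additive outcome $Y=h(X)+\eta_Y$, the regression of $Y$ on $(X,V)$ is $h(X)$ plus an unknown function of $V$. The effect is therefore hard to detect when $h(X)$ is close to a function of $V$. This suggests defining the *gap*
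$$\gamma(a)=\inf_{h,\lambda}\frac{\mathbb E_a(h(X)-\lambda(V))^2}{\operatorname{Var}_a h(X)},\tag{4}$$
over square-integrable $h$ and $\lambda$ with a nonzero denominator.

The gap is one minus the squared maximal correlation of $X$ and $V$ under $\mathbb E_a$. The denominator may therefore be replaced by $\operatorname{Var}_a\lambda(V)$. Expanding in an orthonormal basis extends (4) to functions with values in a separable Hilbert space. The gap depends only on the observed laws of the pairs $(Z,X_j)$.

Given $V$, the treatment takes at most $K$ values, so the law of $(X,V)$ is singular. It is thus not obvious that the gap can ever be positive.

## 4 The third arm

**Theorem 1.** *Fix $d\ge1$, two smooth arms $g_0,g_1$, and positive probabilities $\pi_0,\pi_1,\pi_2$. There is a smooth third arm $g_2$ with $\gamma(a)>0$ if and only if, for every $j$, the maps $g_{j0}$ and $g_{j1}$ are different and their ranges intersect.*

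*Proof.* See Appendix A.

The data compare the treatment $g_0(v)$ with $g_z(v)$, and such comparisons can be chained. We take $g_2=g_0\circ T$, where iterating $T$ shrinks the rank cube to a point. Arm 1 carries a neighbourhood of that point to a second region. There $T$ holds small copies of the maps in Fact 1, each at its own scale. Chains of bounded length can then apply any expander map to one coordinate while leaving the others fixed.

**Example 1.** Let $X_j=Z+\eta_{X_j}$ for $Z\in\{0,1\}$, with nondegenerate jointly Gaussian noise. For $d\ge2$, even the linear model $Y=\beta^\top X+\eta_Y$ is not identified. Any $\tilde\beta$ with the same coordinate sum fits, with noise $\eta_Y+(\beta-\tilde\beta)^\top\eta_X$. Yet these two arms satisfy the condition of Theorem 1. By Theorem 2 below, one further arm identifies arbitrary nonseparable outcome functions in our class.

## 5 Identifiability and estimation

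We use three conditions on the confounding, with a constant $M>1$.

- **(E1)** $c>0$ almost everywhere.
- **(E2)** $M^{-1}\le c\le M$, and $c(v,u)$ is $M$-Lipschitz in $u$.
- **(E3)** $c(v,u)$ is $M$-Lipschitz in $v$.

None of them restricts how $f_k$ depends on $x$. Table 1 summarises the results.

| First stage | Gap | Identified under (E1) | Lipschitz stable under (E2), (E3) |
|---|---|---|---|
| Any two arms | $0$ | Not in general | No |
| Finitely many location–scale arms | $0$ | Not studied here | No |
| Three arms from Theorem 1 | Positive | Yes | Yes |

*Table 1: Results for outcome functions with unrestricted dependence on the treatment.*

### 5.1 Identifiability

**Theorem 2.** *Suppose two models satisfy (E1) and have the same observed distribution, and one of them has $\gamma(a)>0$. Then they have the same first stage and the same copula. For $\mu$-almost every $x$, they have the same functions $f_k(x,\cdot)$ and the same $Q_x$.*

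*Proof.* See Appendix B.1.

This is the conclusion of Proposition 4 of Holovchak et al. (2025), up to null sets, without their common support condition.

### 5.2 Comparison with a randomised trial

**Theorem 3.** *Consider models that satisfy (E2) and (E3).*

*(a) If $\gamma(a)>0$, any two such models $(a,b,c)$ and $(\tilde a,\tilde b,\tilde c)$ satisfy*
$$\rho^2(Q,\tilde Q)+H^2(c,\tilde c)\le\frac{C}{\gamma(a)}\,H^2(P,\tilde P).\tag{5}$$
*Here $\rho$ is computed from $a$, and $C$ depends only on $M,p,d$ and $\min_z\pi_z$. If $\tilde a=a$, then $C$ depends only on $M$ and $p$, and (E3) is not needed.*

*(b) For every first stage $a$, the supremum of $\rho^2(Q,\tilde Q)/H^2(P,\tilde P)$ over pairs with first stage $a$ is at least $1/(144\gamma(a))$. It is infinite if $\gamma(a)=0$.*

*Proof.* See Appendices B.2 and B.3.

**Remarks.**

1. The sample size needed to distinguish two laws is of order $H^{-2}$. So $1/\gamma(a)$ is the worst-case inflation of this sample size relative to a randomised trial, up to factors depending on $M$ and $p$.
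2. The second model needs no gap of its own. Any fitted model that satisfies (E2) and (E3) and is close to the observed law in Hellinger distance has an accurate interventional distribution.
3. On $(0,1)^p$ the energy distance is at most $4\sqrt p\,H^2$. Hence (5) also controls the average energy distance between interventional distributions.
4. Condition (E2) is a real restriction. It excludes correlated Gaussian copulas, which Theorem 2 allows.

### 5.3 Rates of convergence

Since $\mu$ may be unknown, fix a known probability measure $\nu$ and define $\rho_\nu$ with $\nu$ in place of $\mu$. Let $\mathcal Q$ be any class of interventional families of models satisfying (E2). Suppose $n\varepsilon^2\ge1$ and $\mathcal Q$ has a finite $\varepsilon$-net $\mathcal N\subseteq\mathcal Q$ with
$$\#\{Q'\in\mathcal N:\rho_\nu(Q,Q')\le t\varepsilon\}\le e^{n\varepsilon^2t}\qquad(Q\in\mathcal N,\ t\ge1).\tag{6}$$
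In particular, (6) holds if $\log\#\mathcal N\le n\varepsilon^2$.

**Theorem 4.** *Assume (6). Let $\hat a$ be an estimated first stage, computed from an independent sample and taking countably many values. There is an estimator $\hat Q$, based on $\hat a$ and $n$ i.i.d. observations of $(Z,X,Y)$, such that*
$$\mathbb E\,\rho_\nu^2(\hat Q,Q)\le C\big(\varepsilon^2+\mathbb E\,H^2(\hat a,a)\big).$$
*The bound holds for every model that satisfies (E2), (E3) and*
$$Q\in\mathcal Q,\qquad\gamma(a)\ge M^{-1},\qquad\min_z\pi_z\ge M^{-1},\qquad M^{-1}\nu\le\mu\le M\nu.$$
*The constant $C$ depends only on $M,d,p$.*

*Proof.* See Appendix B.4.

**Remarks.**

1. The entropy of the unknown $(d+p)$-dimensional copula does not enter. The second term vanishes if $a$ is known, and otherwise involves only $\pi$ and univariate densities. If these densities are $C^\infty$ and positive on known compact supporting intervals, standard estimators make it $O(n^{-1+\tau})$ for any $\tau>0$.
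2. Suppose the densities in $\mathcal Q$ are bounded above and away from zero, and the metric entropy of $\mathcal Q$ is of order $\varepsilon^{-\alpha}$. The minimax risk in the randomised trial is then of order $n^{-2/(2+\alpha)}$ (Yang and Barron, 1999). With a first stage as in Remark 1, Theorem 4 gives the same rate, with no logarithmic loss.

## 6 Lower bounds

### 6.1 Binary instruments

**Theorem 5.** *Let $a$ be any first stage with $K=2$.*

*(a) We have $\gamma(a)=0$. There are two models with first stage $a$, satisfying (E2), that have the same observed distribution and $\rho(Q,\tilde Q)>0$.*

*(b) Suppose $g_{10}$ and $g_{11}$ are $C^\infty$ with positive derivative on $[0,1]$, and let $s\ge1$ be an integer. There is a family of models with first stage $a$, satisfying (E2) and (E3), with $f_k$ and $c$ uniformly bounded in $C^s$, on which*
$$\inf_{\hat Q}\sup\mathbb E\,\rho^2(\hat Q,Q)\gtrsim n^{-2s/(2s+1)},$$
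*even when $a$ is known. Its class $\mathcal Q$ satisfies (6) with $\nu=\mu$ and $\varepsilon^2=O(1/n)$.*

*Proof.* See Appendix C.1.

If the two arms satisfy the condition of Theorem 1, adding the third arm constructed there reduces the risk on this same family to $O(1/n)$, again with a known first stage. So two and three arms are separated by a power of $n$ at every finite order of smoothness. Part (a) does not conflict with Torgovitsky (2015), because our outcome function need not be continuous in $x$.

### 6.2 Instruments with more values

**Proposition 1.** *For any finite $K$, suppose some treatment $j$ has $g_{jz}=\alpha_z+\beta_zg_{j0}$ with $\beta_z>0$ for all $z$. Then $\gamma(a)=0$.*

**Proposition 2.** *Every first stage satisfies $\gamma(a)\le12(\log K)/d$. For $K=3^d$, there are smooth first stages whose gap is a positive constant independent of $d$.*

*Proofs.* See Appendix C.2.

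Proposition 2 shows what remains of the classical order condition. One three-valued instrument can give identification and the rate of Theorem 4. To keep the efficiency loss bounded as $d$ grows, the number of such instruments must be at least of order $d$, and $d$ of them suffice.

## 7 Conclusion and future work

Under (E2) and (E3), the gap of the first stage determines how much a finite instrument loses against randomisation in the monotone DIV model. The gap is zero with two arms and can be positive with three, in every dimension.

Several questions remain. We do not know whether typical three-arm designs have a positive gap, or how close three arms can come to the bound of Proposition 2. The gap of our construction may be very small. Finally, the estimator in Theorem 4 uses pairwise tests and is not practical. Whether an energy-score fit such as DIV can attain the same rate is open.

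## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Bourgain, J. and Yehudayoff, A. (2013). Expansion in $SL_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* 23. Preprint: Monotone expansion, arXiv:1108.2555.

Broder, A. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Dujmović, V., Sidiropoulos, A. and Wood, D. R. (2016). Layouts of expander graphs. *Chicago J. Theoret. Comput. Sci.*

Florens, J.-P., Heckman, J., Meghir, C. and Vytlacil, E. (2008). Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects. *Econometrica* 76.

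Gunsilius, F. (2023). A condition for the identification of multivariate models with binary instruments. *J. Econometrics* 235. With corrigendum and addendum: arXiv:2607.01429.

Holovchak, A., Saengkyongam, S., Meinshausen, N. and Shen, X. (2025). Distributional instrumental variable method. arXiv:2502.07641.

Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Kannan, R. (1985). Unraveling $k$-page graphs. *Information and Control* 66.

Klawe, M. (1984). Limitations on explicit constructions of expanding graphs. *SIAM J. Comput.* 13.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

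Torgovitsky, A. (2017). Minimum distance from independence estimation of nonseparable instrumental variables models. *J. Econometrics* 199.

Witsenhausen, H. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## Appendix A. Proofs of Section 4

### A.1 A Poincaré inequality

**Lemma 1.** *Let $I=[-0.9,-0.6]$. There are finitely many product maps $\sigma_k=\sigma_{k1}\times\dots\times\sigma_{kd}$, $k=1,\dots,m$, such that for all $\varphi\in L^2(I^d)$,*
$$\inf_{r\in\mathbb R}\|\varphi-r\|_{L^2(I^d)}\lesssim\sum_k\|\varphi\circ\sigma_k-\varphi\|_{L^2(\operatorname{dom}\sigma_k)}.$$
*Each $\sigma_{kj}$ maps a compact interval $D_{kj}\subseteq I$ into $I$ and is $C^\infty$ with positive derivative.*

*Proof.* We use Cheeger's argument on $[0,1]$ and then rescale. The maps in Fact 1 are bi-Lipschitz, and those with a one-point domain can be discarded. For $|E|\le1/2$,
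$$c_0|E|\le\Big|\bigcup_\psi\psi(E\cap D_\psi)\setminus E\Big|\lesssim\sum_\psi\int_{D_\psi}|1_E\circ\psi-1_E|.$$
Let $w$ be the positive or negative part of $\varphi$ minus its median. Integrating over the level sets of $w^2$ and applying Cauchy–Schwarz gives
$$\|w\|_2^2\lesssim\sum_\psi\int_{D_\psi}|w^2\circ\psi-w^2|\lesssim\|w\|_2\sum_\psi\|\varphi\circ\psi-\varphi\|_{L^2(D_\psi)}.$$
This proves the case $d=1$.

In general, let the $\sigma_k$ be the maps that apply some $\psi$ in one coordinate and the identity in the others. By the Efron–Stein inequality, the variance on the cube is at most the sum of the mean variances along the coordinates. Apply the case $d=1$ to each. ∎

### A.2 Proof of Theorem 1: sufficiency

*Step I: local coordinates.* Fix $j$. The map $S_j=g_{j0}^{-1}\circ g_{j1}$ is defined on a nonempty open subset of $(0,1)$. If it were the identity there, continuity would make that subset closed in $(0,1)$, and so $g_{j0}=g_{j1}$. Hence $S_j(v^*)\ne v^*$ for some $v^*$. Reflecting both $v_j$ and $x_j$ if necessary, assume $S_j(v^*)>v^*$.

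Rescale the rank axis affinely so that $v^*$ becomes $0$ and a sufficiently small neighbourhood of it becomes $[-1,1]$. The closed rank interval becomes a compact interval $\Omega_j$. Both $[-1,1]$ and $S_j([-1,1])$ lie in its interior, and $S_j([-1,1])\subset(1,\infty)$.

*Step II: construction.* Prescribe a map $T_j$ on parts of $\Omega_j$ by
$$\begin{aligned}
T_j(t)&=t/2,&&t\le1,\\
T_j\big(S_j(2^{-k}t)\big)&=S_j\big(2^{1-k}\sigma_{kj}(t)\big),&&t\in D_{kj},\ 1\le k\le m,\\
T_j\big(S_j(t)\big)&=S_j\big(t-3\cdot2^{-m-2}\big),&&|t|\le2^{-m-3}.
\end{aligned}\tag{7}$$
Before $S_j$ is applied, the domains in the last two lines lie in
$$2^{-1}I,\ \dots,\ 2^{-m}I,\ [-2^{-m-3},2^{-m-3}],$$
and the corresponding images lie in $I,\dots,2^{1-m}I,2^{-m}I$. Each list consists of disjoint intervals in increasing order. Each image is strictly to the left of its domain. After $S_j$ is applied, all these intervals lie above $1$.

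Thus (7) prescribes a strictly increasing map on finitely many disjoint compact intervals. It is smooth with positive derivative, and $0<T_j(t)<t$ for $t>0$. Between these intervals, the linear interpolant is increasing and strictly below the diagonal. Take a smooth interpolant with positive derivative that is uniformly close to it and matches all derivatives at the endpoints. Continue below the diagonal to the right end of $\Omega_j$.

The result is a $C^\infty$ map of $\Omega_j$ into its interior, with positive derivative and $|T_j(t)|<|t|$ for $t\neq0$. Its iterates converge uniformly to $0$. Set $g_{j2}=g_{j0}\circ T_j$.

*Step III: the gap.* Let $\Omega$, $S$ and $T$ be the products of the $\Omega_j$, $S_j$ and $T_j$. For $h\in L^2(\mu)$, put
$$\varphi=h\circ g_0,\qquad\mathcal E=\sum_{z=1,2}\|h\circ g_z-h\circ g_0\|_{L^2(\Omega)}.$$
Call a bi-Lipschitz map $w:D\to\Omega$, with $D\subseteq\Omega$, *controlled* if $\|\varphi\circ w-\varphi\|_{L^2(D)}\le C_w\mathcal E$ for all $h$. By change of variables and the triangle inequality, restrictions, inverses and compositions of controlled maps are controlled.

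By definition, $T$ is controlled on $\Omega$ and $S$ is controlled on $[-1,1]^d$. The first two lines of (7) give
$$\sigma_k=T^{1-k}\circ S^{-1}\circ T\circ S\circ T^k\quad\text{on }\operatorname{dom}\sigma_k.$$
So each $\sigma_k$ is controlled. Lemma 1 yields a constant $r$ with $\|\varphi-r\|_{L^2(I^d)}\lesssim\mathcal E$.

Choose $N$ with $T^N(\Omega)\subseteq[-2^{-m-3},2^{-m-3}]^d$. By the last line of (7), the controlled map
$$w=T^{-m}\circ S^{-1}\circ T\circ S\circ T^N$$
sends all of $\Omega$ into $I^d$. Therefore
$$\|\varphi-r\|_{L^2(\Omega)}\le\|\varphi-\varphi\circ w\|_{L^2(\Omega)}+\|\varphi\circ w-r\|_{L^2(\Omega)}\lesssim\mathcal E.$$
The same bound follows for $h\circ g_1-r$ and $h\circ g_2-r$. For every $\lambda$ we obtain
$$\operatorname{Var}_ah(X)\lesssim\mathcal E^2\lesssim\mathbb E_a(h(X)-\lambda(V))^2.\qquad∎$$

### A.3 Proof of Theorem 1: necessity

Restricting (4) to functions of one coordinate shows that it suffices to treat $d=1$.

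**Lemma 2.** *For any two arms with $d=1$, there is an indicator $h$ with $h\circ g_0=h\circ g_1$ and $\operatorname{Var}h(g_0(V))>0$.*

*Proof.* This is clear if $g_0=g_1$. Otherwise choose a continuity point $v_0$ of $g_0$ with $g_0(v_0)\ne g_1(v_0)$. Let $W$ be the open interval between these two values.

The partial map $G=g_1\circ g_0^{-1}$ is strictly increasing. All forward iterates of a point of $W$ therefore lie beyond the endpoint $g_1(v_0)$. So each orbit meets $W$ at most once.

Choose disjoint compact intervals $J,J'\subset W$, each with positive probability in arm $0$. Let $h$ be the indicator of $\bigcup_{n\in\mathbb Z}G^n(J)$, with iterates taken where defined. Then $h\circ G=h$ on the domain of $G$, while $h=1$ on $J$ and $h=0$ on $J'$. ∎

If $g_0=g_1$, apply Lemma 2 to $g_0$ and $g_2$ to get $\gamma(a)=0$.

Now suppose the ranges of $g_0$ and $g_1$ are disjoint. Set $R(v)=g_i^{-1}(g_2(v))$ if $g_2(v)$ lies in the range of $g_i$ for some $i\in\{0,1\}$, and $R(v)=v$ otherwise. This Borel map is at most three-to-one.

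Given $\lambda$, define $h=\lambda\circ g_i^{-1}$ on the range of $g_i$ for $i=0,1$, and $h=\lambda\circ g_2^{-1}$ on the rest of the range of $g_2$. Then $h\circ g_0=h\circ g_1=\lambda$ and $h\circ g_2=\lambda\circ R$. It remains to find a sign function $\lambda$ of mean zero for which $|\{\lambda\circ R\ne\lambda\}|$ is arbitrarily small.

We use min-hashing (Broder, 1997). Give the dyadic intervals of length $2^{-l}$ independent uniform labels. Order points by their labels, breaking ties by position. Let $\theta(v)$ be the first point of $\{R^nv:N\le n\le2N\}$ in this order.

- If the forward orbit of $v$ has at most $N$ points, then $\theta(Rv)=\theta(v)$.
- If it is infinite, the probability that $\theta(Rv)\ne\theta(v)$ is $2/(N+2)$ for all large $l$.

Let $l\to\infty$ and then $N\to\infty$. By dominated convergence, some choice of labels makes $|\{\theta\circ R\ne\theta\}|$ as small as we wish. Since $\theta$ is finite-to-one, $\theta(V)$ has no atoms. Take $\lambda$ to be the sign of $\theta$ minus its median. ∎

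## Appendix B. Proofs of Section 5

When an outcome index $k$ is fixed, let $\kappa_v$ and $F_v$ be the density and distribution function of $U_k$ given $V=v$. For two models, put
$$\phi_x(u)=\tilde B_k(f_k(x,u)|x),\qquad\chi_v=\tilde F_v^{-1}\circ F_v.$$
Suppose the models share a first stage, so that $V=A(X|Z)$ is the same statistic in both. Given $(Z,V)$, the statistic $B_k(Y_k|X)$ then has distribution function $F_V$ under $P$ and $\tilde F_V\circ\phi_X$ under $\tilde P$.

### B.1 Proof of Theorem 2

The observed law determines $a$ and the law of $V$. It also gives $\tilde F_V\circ\phi_X=F_V$ almost surely. By (E1), $\tilde F_V$ is strictly increasing and $c_V>0$ almost everywhere. Hence $\phi_X(u)=\chi_V(u)$ almost surely under $\mathbb E_a$.

Since $\gamma(a)>0$, the variable $\phi_X(u)$ is almost surely a constant $\bar\phi(u)$. Average $\tilde F_V(\bar\phi(u))=F_V(u)$ over the common law of $V$. As $U_k$ is uniform in both models, this gives $\bar\phi(u)=u$.

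Using rational $u$ and monotonicity, $\phi_x$ is the identity for $\mu$-almost every $x$. Thus $f_k(x,\cdot)=\tilde f_k(x,\cdot)$ for every $k$. Now $(V,U)$ is the same statistic in both models, so $c=\tilde c$ almost everywhere. Equation (3) gives $Q_x=\tilde Q_x$. ∎

### B.2 Proof of Theorem 3(a)

Write $\Delta^2(b,\tilde b)=\sum_k\int H^2(b_k(\cdot|x),\tilde b_k(\cdot|x))\,\mu(dx)$.

**Lemma 3.** *Under (E2), with constants depending only on $M$ and $p$,*
$$H(P[a,b,c],P[a,\tilde b,c])\lesssim\Delta(b,\tilde b),\tag{8}$$
$$\rho(Q[b,c_U],Q[\tilde b,\tilde c_U])\asymp\Delta(b,\tilde b)+H(c_U,\tilde c_U).\tag{9}$$
*If (E3) also holds, then with a constant depending also on $d$ and $\min_z\pi_z$,*
$$H(P[a,b,c],P[\tilde a,b,c])\lesssim H(a,\tilde a).\tag{10}$$

*Proof.* The function $\sqrt c$ is bounded and Lipschitz in $u$. Also,
$$\sup_y|B_k(y|x)-\tilde B_k(y|x)|\le H(b_k(\cdot|x),\tilde b_k(\cdot|x)).$$
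In the square root of (2), replace first the factor $\sqrt b$ and then the argument $B$. The triangle inequality gives (8).

The same argument in (3) gives $\rho(Q[b,\tilde c_U],Q[\tilde b,\tilde c_U])\lesssim\Delta$. A change of variables gives $\rho(Q[b,c_U],Q[b,\tilde c_U])=H(c_U,\tilde c_U)$. Taking marginals shows that $\Delta$ is at most $\sqrt p$ times the left side of (9). These three facts prove (9).

For (10), replace $\sqrt a$ and then $A$. By (1), every coordinate of $A-\tilde A$ is bounded by $2H(a,\tilde a)/\min_z\sqrt{\pi_z}$. ∎

Let $\eta=H(P,\tilde P)$. The proof of Theorem 3(a) has four steps.

*Step I: reduction to a common first stage.* The laws of $Z$ and $(Z,X_j)$ are marginals of $P$. By (1) and subadditivity, $H(a,\tilde a)\le(1+2\sqrt d)\eta$. By (10), replacing $\tilde a$ with $a$ increases $\eta$ by at most a constant factor. It leaves $\tilde Q$ and $\tilde c$ unchanged. Assume from now on that $\tilde a=a$. All remaining constants depend only on $M$ and $p$.

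*Step II: the density ratio hardly depends on the treatment.* Let $e=e(Z,V)$ be the Hellinger distance between the two conditional laws of $Y$ given $(Z,V)$. By (1) and $c_V\ge M^{-1}$, we have $\mathbb E_ae^2\le4M\eta^2$.

Fix $k$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. The densities $\kappa_v$ and $\tilde\kappa_v$ lie in $[M^{-2},M^2]$ and are $M^2$-Lipschitz. Define
$$h_x(u)=\left(\frac{\tilde b_k(f_k(x,u)|x)}{b_k(f_k(x,u)|x)}\right)^{1/2}.$$
Then
$$\phi_x(u)=\int_0^uh_x^2,\qquad\|h_x\|=1,\qquad\|h_x-1\|=H(b_k(\cdot|x),\tilde b_k(\cdot|x)).$$
Comparing the two conditional laws of $B_k(Y_k|X)$ gives
$$\big\|h_X\sqrt{\tilde\kappa_V\circ\phi_X}-\sqrt{\kappa_V}\big\|\le e,\qquad\|\tilde F_V\circ\phi_X-F_V\|_\infty\le e.\tag{11}$$
The second inequality implies $\|\phi_X-\chi_V\|_\infty\le M^2e$. Substituting this in the first yields
$$\|h_X-\lambda_V\|\lesssim e,\qquad\text{where }\lambda_v=\big(\kappa_v/(\tilde\kappa_v\circ\chi_v)\big)^{1/2}.$$
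Here $h_X$ depends only on $X$, and $\lambda_V$ only on $V$. Put $\bar h=\mathbb E_ah_X$ and $\xi=\eta/\sqrt{\gamma(a)}\ge\eta$. The Hilbert-valued form of (4) gives
$$\mathbb E_a\|h_X-\bar h\|^2\lesssim\xi^2.\tag{12}$$

*Step III: the common ratio is close to one.* We have $\bar h\ge0$ and $\|\bar h\|\le1$. Set $\bar\phi(u)=\int_0^u\bar h^2\in[0,1]$. By Cauchy–Schwarz, $\|\phi_X-\bar\phi\|_\infty\le2\|h_X-\bar h\|$. Together with (11), (12) and $c_V\le M$, this gives
$$\iint\Big(\bar h(u)\sqrt{\tilde\kappa_v(\bar\phi(u))}-\sqrt{\kappa_v(u)}\Big)^2c_V(v)\,dv\,du\lesssim\xi^2.\tag{13}$$
Since $U_k$ is uniform in both models,
$$\int\kappa_v(u)c_V(v)\,dv=\int\tilde\kappa_v(u)\tilde c_V(v)\,dv=1.$$
By continuity this holds for every $u\in[0,1]$.

Let $\beta(u)=\big(\int\tilde\kappa_v(\bar\phi(u))c_V(v)\,dv\big)^{1/2}$. Then
$$|\beta-1|\le|\beta^2-1|\le M^2\|c_V-\tilde c_V\|_1\le2M^2\eta.$$
For each $u$, apply the reverse triangle inequality in $L^2(c_V\,dv)$ to (13). This gives $\|\bar h\beta-1\|\lesssim\xi$, and so $\|\bar h-1\|\lesssim\xi$. Combining with (12) and summing over $k$ yields $\Delta(b,\tilde b)\lesssim\xi$.

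*Step IV: the copula.* By a change of variables and (8),
$$H(c,\tilde c)=H(P[a,b,c],P[a,b,\tilde c])\le\eta+H(P[a,\tilde b,\tilde c],P[a,b,\tilde c])\lesssim\xi.$$
Finally, (9) gives $\rho(Q,\tilde Q)\lesssim\xi$. ∎

### B.3 Proof of Theorem 3(b)

Let $h$ and $\lambda$ be bounded, with $\int\lambda=0$. For $t\ge0$ with $|th|,|t\lambda|\le1/2$, define a model with first stage $a$ by
$$f_1(x,u)=u+th(x)(u^2-u),\qquad c(v,u)=1+t\lambda(v)(2u_1-1),\tag{14}$$
and $f_k(x,u)=u$ for $k\ge2$. Both $c_V$ and $c_U$ are uniform. Denote the observed and interventional laws by $P^t$ and $Q^t$.

At $y_1=f_1(x,u_1)$ and $v=A(x|z)$,
$$\frac{dP^t}{dP^0}=\frac{1+t\lambda(v)(2u_1-1)}{1+th(x)(2u_1-1)}.$$
This differs from one by at most $2t|h(x)-\lambda(v)|$. Hence
$$H^2(P^t,P^0)\le4t^2\,\mathbb E_a(h(X)-\lambda(V))^2.\tag{15}$$
Under $Q^t_x$, the mean of $Y_1$ is $1/2-th(x)/6$, and the density differs from one by at most $2t|h(x)|$. Therefore
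$$t|h(x)|/6\le H(Q^t_x,Q^0_x)\le2t|h(x)|.\tag{16}$$

By density in $L^2$, the infimum in (4) may be taken over bounded $h$ and Lipschitz $\lambda$. Subtracting $\int\lambda$ from both leaves the ratio unchanged. For small $t$, the model (14) then satisfies (E2) and (E3). By (15) and (16),
$$\frac{\rho^2(Q^t,Q^0)}{H^2(P^t,P^0)}\ge\frac{\operatorname{Var}_ah(X)}{144\,\mathbb E_a(h(X)-\lambda(V))^2}.$$
Take the supremum over $h$ and $\lambda$. ∎

### B.4 Proof of Theorem 4

We use the testing estimator of Birgé (2006). The copula has no entropy cost because (2) is linear in $c$, so Fact 2 handles all copulas at once.

Condition on $\hat a$ and put $\delta=H(\hat a,a)$. The metrics $\rho$ and $\rho_\nu$ agree up to a factor $\sqrt M$. For $Q=Q[b,\omega]\in\mathcal N$, let $\mathcal K(Q,r)$ be the set of densities $P'$ such that
$$H(P',P[\hat a,b,c])\le r\quad\text{and}\quad H(c_U,\omega)\le r$$
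for some copula density $c$ satisfying (E2) and (E3). This set is convex, by linearity in $c$ and joint convexity of $H^2$.

Let $P^*,Q^*$ be the truth, and choose $Q_0\in\mathcal N$ within $\varepsilon$ of $Q^*$. There is a constant $L\ge1$, depending only on $M,d,p$, with two properties.

(i) If $r\ge L(\varepsilon+\delta)$, then $P^*\in\mathcal K(Q_0,r)$. To see this, use the true copula and Lemma 3.

(ii) If $P\in\mathcal K(Q,r)$ and $P'\in\mathcal K(Q',r)$, then
$$\rho_\nu(Q,Q')\le L\big(H(P,P')+r+\delta\big).$$
Indeed, let $c,c'$ be the copulas in the definition of the two sets. Then $\rho_\nu(Q,Q')\le2r+\rho_\nu(Q[b,c_U],Q[b',c'_U])$. Apply Theorem 3(a) with the true first stage $a$, and then (10).

For each pair $Q,Q'\in\mathcal N$ at distance $s$, apply Fact 2 to $\mathcal K(Q,s/(4L))$ and $\mathcal K(Q',s/(4L))$ to choose a winner. Let $D(Q)$ be the largest distance from $Q$ to a point that beats it, or zero if there is none. Let $\hat Q$ minimise $D$. If $\hat Q\ne Q_0$, one of the two beats the other, so $\rho_\nu(\hat Q,Q_0)\le D(Q_0)$.

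Suppose $s=\rho_\nu(Q_0,Q')\ge4L^2(\varepsilon+\delta)$. By (i), $P^*$ lies in the set attached to $Q_0$. By (ii), the two sets are at distance at least $s/(2L)$. So $Q'$ beats $Q_0$ with probability at most $2e^{-ns^2/(8L^2)}$.

For integers $l\ge24L^2(1+\delta/\varepsilon)$, condition (6) and $n\varepsilon^2\ge1$ now give
$$\mathbb P\big(D(Q_0)\ge l\varepsilon\mid\hat a\big)\le2\sum_{i\ge l}\exp\Big\{n\varepsilon^2\Big(i+1-\frac{i^2}{8L^2}\Big)\Big\}\le2\sum_{i\ge l}e^{-i}.$$
Thus $\mathbb E[D(Q_0)^2\mid\hat a]\lesssim\varepsilon^2+\delta^2$. Use the triangle inequality and average over $\hat a$. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Theorem 5

All functions below depend on the first coordinate only, and we drop its index.

*Part (a).* Take $h$ from Lemma 2 and $\lambda=h\circ g_0$, and subtract $\int\lambda$ from both. Then $h(X)=\lambda(V)$, so $\gamma(a)=0$. For small $t>0$, the model (14) satisfies (E2). It has $P^t=P^0$ by (15) and $\rho(Q^t,Q^0)>0$ by (16).

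*Part (b), Step I: smooth, almost invariant functions.* For small $\delta>0$ we construct $h_\delta:\mathbb R\to[0,1]$ such that, with $\lambda_\delta=h_\delta\circ g_0$,
$$\|h_\delta\|_{C^s}+\|\lambda_\delta\|_{C^s}\lesssim\delta^{-s},\qquad\operatorname{Var}_ah_\delta(X)\gtrsim1,\qquad\mathbb E_a(h_\delta(X)-\lambda_\delta(V))^2\lesssim\delta.\tag{17}$$
If $g_0=g_1$, a fixed bump function works.

Otherwise, take $G,J,J'$ from the proof of Lemma 2, with $J$ and $J'$ inside the range of $g_0$. Extend $G$ to a $C^\infty$ diffeomorphism of $\mathbb R$ that is the identity outside a compact interval. The intervals $J_n=G^n(J)$ are disjoint, miss $J'$, and lie in a bounded set. Hence $\sum_n|J_n|<\infty$.

We use Denjoy's distortion argument. For $n\ge0$, consider on $J$ the function
$$\ell_n=\log(G^n)'=\sum_{0\le i<n}(\log G')\circ G^i.$$
Its oscillation is $O(\sum_i|J_i|)=O(1)$, so $(G^n)'\asymp|J_n|$.

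Suppose that for every $i\ge0$, the derivatives of $G^i$ of orders $1,\dots,r$ are $O(|J_i|)$ on $J$. By the chain rule, the first $r$ derivatives of $\ell_n$ are uniformly bounded. Differentiating $(G^n)'=e^{\ell_n}$ then gives the bound $O(|J_n|)$ at order $r+1$. By induction it holds at every fixed order. The inverse function rule shows that the $r$th derivative of $G^{-n}$ on $J_n$ is $O(|J_n|^{-r})$. The same argument with $G^{-1}$ covers $n<0$.

Let $\zeta$ be a nonzero smooth bump supported in $J$, with values in $[0,1]$. Let $n_-,\dots,n_+$ be the maximal run of consecutive indices containing $0$ on which $|J_n|\ge\delta$. Set
$$h_\delta=\sum_{n=n_-}^{n_+}\zeta\circ G^{-n}.$$
The summands have disjoint supports, so the first bound in (17) follows from the derivative estimates. The second holds because $h_\delta=\zeta$ on $J$ and $h_\delta=0$ on $J'$. For the third, $h_\delta\circ G-h_\delta$ telescopes and is supported in $J_{n_--1}\cup J_{n_+}$. By maximality, $|J_{n_--1}|<\delta$ and $|J_{n_+}|\lesssim|J_{n_++1}|<\delta$.

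*Step II: the lower bound.* For all sufficiently large $i$, put $t_i=2^{-i}$ and $\delta_i=(Lt_i)^{1/s}$, where $L$ is a large constant. Subtract $\int\lambda_{\delta_i}$ from $h_{\delta_i}$ and $\lambda_{\delta_i}$, and use them in (14) with $t=t_i$. Denote the resulting laws by $P^{(i)}$ and $Q^{(i)}$. Our family consists of these models and the model with $t=0$.

By (17), the functions $f_k$ and $c$ are uniformly bounded in $C^s$, and (E2) and (E3) hold if $L$ is large. By (15) and (16),
$$\rho(Q^{(i)},Q^0)\asymp t_i,\qquad H^2(P^{(i)},P^0)\lesssim t_i^{2+1/s}.$$
Choose $t_i\asymp n^{-s/(2s+1)}$ with $nH^2(P^{(i)},P^0)\le1/4$. The two $n$-sample laws are then within total variation $1/2$. Le Cam's two-point bound gives a risk of order at least $t_i^2$.

*Step III: entropy.* Let $\mathcal N$ consist of $Q^0$ and those $Q^{(i)}$ with $\rho(Q^{(i)},Q^0)>\varepsilon$. This is a finite $\varepsilon$-net, and its indices satisfy $2^{-i}\gtrsim\varepsilon$. By the triangle inequality, there is a fixed $i_1$ such that $\rho(Q^{(i)},Q^{(i')})\gtrsim2^{-i}$ whenever $i'\ge i+i_1$.

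If a ball of radius $t\varepsilon$ contains more than $i_1+1$ net points, its smallest index $i$ therefore satisfies $2^{-i}\lesssim t\varepsilon$. So every such ball contains $O(1+\log t)$ net points. Condition (6) holds when $n\varepsilon^2$ is a large constant. ∎

### C.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $W=g_{j0}(V_j)$, which has a density. The multiplicative group generated by the $\beta_z$ is abelian, hence amenable. For each $\epsilon>0$ it therefore has a finite subset $\Lambda$ with $\#(\beta_z\Lambda\,\triangle\,\Lambda)\le\epsilon\,\#\Lambda$ for all $z$. Define
$$h_N(x)=(\#\Lambda)^{-1/2}\sum_{\omega\in\Lambda}e^{iN\omega x}.$$
By simultaneous Diophantine approximation, there is a sequence $N\to\infty$ along which $e^{iN\omega\alpha_z}\to1$ for all $\omega\in\Lambda$ and all $z$. By the Riemann–Lebesgue lemma, the variables $e^{iN\omega W}$ for distinct $\omega>0$ are asymptotically centred and orthonormal. Along this sequence,
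$$\limsup\mathbb E|h_N(\alpha_z+\beta_zW)-h_N(W)|^2\le\epsilon,\qquad\operatorname{Var}h_N(W)\to1.$$
Use $h(X)=h_N(X_j)$ and $\lambda(V)=h_N(W)$ in (4), with the variance of $\lambda$ as denominator. This gives $\gamma(a)\le\epsilon$. ∎

*Proof of Proposition 2.* Work under $\mathbb E_a$. Let $Z'$ be a conditionally independent copy of $Z$ given $X$, and put $D(z,z')=\sum_jH^2(a_{jz},a_{jz'})$. Since $V_j=A_j(X_j|Z)$ has variance $1/12$,
$$\frac{d\,\gamma(a)}{12}\le\sum_j\mathbb E_a\operatorname{Var}_a(V_j|X)=\frac12\sum_j\mathbb E_a\big(A_j(X_j|Z)-A_j(X_j|Z')\big)^2\le\frac12\,\mathbb E_aD(Z,Z').$$
Moreover,
$$\mathbb P(Z=z,Z'=z')=\int\frac{a(z,x)a(z',x)}{\sum_wa(w,x)}\,dx\le\int\sqrt{a(z,x)a(z',x)}\,dx\le\sqrt{\pi_z\pi_{z'}}\,e^{-D(z,z')/2}.$$
Hence $\mathbb E_ae^{D(Z,Z')/2}\le(\sum_z\sqrt{\pi_z})^2\le K$. Jensen's inequality gives $\mathbb E_aD(Z,Z')/2\le\log K$, which proves the upper bound.

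For the second claim, give each treatment its own independent copy of one three-arm design from Theorem 1 with $d=1$. The pairs $(X_j,V_j)$ are then independent under $\mathbb E_a$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975). So the gap equals that of the one-dimensional design. ∎
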